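# A Short Proof of the Oracle Rate for Large Covariance Matrix Estimation Under Huber Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Yu's oracle-rate theorem for sparse covariance estimation under Huber loss with a non-convex penalty. Once the estimation error is itself measured by a Huber-type function, a single recursion yields both the Frobenius and the $\ell_1$ bound. No cone condition, localization, or induction on support sizes is needed. The $\ell_1$ bound is obtained as originally stated. The Frobenius bound is obtained whenever the sparsity $s$, dimension $d$ and sample size $n$ satisfy $s\log d\lesssim n^2$. The original proof uses a stronger restriction that is missing from its statement, and we show by example that the Frobenius bound is false without some restriction.**

***Index Terms*—Covariance estimation, heavy tails, Huber loss, majorization-minimization, non-convex penalty, oracle rate.**

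## I. Introduction

A $d\times d$ covariance matrix with $s$ nonzero entries in known positions can be estimated from $n$ samples with Frobenius error of order $\sqrt{s/n}$, called the oracle rate. When the positions are unknown, the positive definite $\ell_1$-penalized estimators of [1], [2] attain $\sqrt{s\log d/n}$. Wei and Zhao [3] removed the logarithm for sub-Gaussian data with strong signals by using a non-convex penalty. Yu [4, Theorem 13] extended this to data with $4(1+\gamma)$ moments, using the pairwise Huber loss of [5]. That theorem is the subject of this paper.

The proof in [4] follows the analysis of multistage convex relaxation in [6], [7], [8], and is closest to the treatment of Huber regression by Pan, Sun and Zhou [9]. It places the error in an $\ell_1$ cone, uses an intermediate point to localize it in a ball of strong convexity, and bounds the sizes of augmented supports by induction. A contraction is then derived from these preparations. A direct contraction argument is known for a related denoising problem [10], but it relies on closed-form updates and a Lipschitz penalty derivative, neither of which is available here.

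We dispense with all three preparations by tracking

$$H_r(\mathbf\Delta)=\sum_{k,l}|\Delta_{kl}|\min\{|\Delta_{kl}|,r\}$$

in place of $\|\mathbf\Delta\|_{\rm F}^2$. The loss is a sum over entries, so its curvature dominates $H_r/2$ globally. The same quantity $H_r$ bounds the number of entries that receive an unsuitable weight at the next stage. These two facts give a recursion, and the $\ell_1$ error can be carried along on its left-hand side. This recursion (Proposition 6) replaces Lemmas 14 and 15 and Propositions 6 and 8 of [4].

Several ingredients are borrowed. Bounding unsuitable weights by the previous error goes back to [6], [7]. Curvature conditions that are quadratic near the truth and linear far from it appear, for the Euclidean norm, in [11]. As in [4], [5], the probabilistic part rests on Hoeffding's averaging argument [12] and Catoni's exponential inequality [13].

The statement in [4] needs one correction. Its proof asserts an inequality that amounts to $s(\log d)^2\lesssim n^2$ and does not follow from the hypotheses. We prove a bound valid for all $s$, which gives every conclusion of [4, Theorem 13] when $s\log d\lesssim n^2$. Proposition 12 shows that the unrestricted Frobenius claim is false.

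### A. Notations

The norms $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are the entrywise $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, and $\|\cdot\|_{1,\rm off}$ omits the diagonal. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\circ$ for the entrywise product, and $1\{\cdot\}$ for an indicator. The matrix $\mathbf X_{\mathcal S}$ agrees with $\mathbf X$ on $\mathcal S$ and vanishes elsewhere. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $n,d,s,T$ or $\beta$.

## II. Problem Formulation

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ be i.i.d. with covariance $\mathbf\Sigma^*$. List the $N=\binom n2$ differences $\mathbf x_i-\mathbf x_j$, $i<j$, as $\mathbf y_1,\dots,\mathbf y_N$. The loss is

$$L_\alpha(\mathbf\Sigma)=\sum_{k,l}\frac1N\sum_{m=1}^N\rho_\alpha(\Sigma_{kl}-y_{mk}y_{ml}/2),$$

where the Huber function is given by $\rho_\alpha(0)=0$ and $\rho_\alpha'(u)=\operatorname{sgn}(u)\min\{|u|,\alpha\}$. For $\alpha,\tau,\lambda>0$, the problem studied in [4] is

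$$\min_{\mathbf\Sigma\succ\mathbf 0}\Big\{L_\alpha(\mathbf\Sigma)-\tau\log\det\mathbf\Sigma+\sum_{k\ne l}p_\lambda(|\Sigma_{kl}|)\Big\}.$$

**Assumption 1.** *The penalty is $p_\lambda(u)=\lambda^2p(u/\lambda)$, where $p$ is concave and non-decreasing on $[0,\infty)$, $p(0)=0$ and $p'(0)=p'(0+)=1$. For some $\phi_1>\phi_0>\sqrt5$, we have $p'(\phi_0)>0$ and $p'=0$ on $[\phi_1,\infty)$.*

At a kink, $p'$ denotes a fixed supergradient. Thus $p'$ is non-increasing with values in $[0,1]$. Put $\delta=\sqrt5/\phi_0<1$.

## III. Algorithm

The majorization-minimization algorithm of [4] starts from a diagonal matrix $\widetilde{\mathbf\Sigma}^{(0)}$, such as $\mathbf 0$ or $\mathbf I$. Stage $t\ge1$ approximately solves

$$\min_{\mathbf\Sigma\succ\mathbf 0}\Big\{L_\alpha(\mathbf\Sigma)-\tau\log\det\mathbf\Sigma+\|\mathbf\Lambda^{(t-1)}\circ\mathbf\Sigma\|_{1,\rm off}\Big\},$$

with weights $\Lambda^{(t-1)}_{kl}=p'_\lambda(|\widetilde\Sigma^{(t-1)}_{kl}|)\in[0,\lambda]$.

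**Definition 2.** A matrix $\widetilde{\mathbf\Sigma}^{(t)}\succ\mathbf 0$ is $\epsilon$-optimal at stage $t$ if, for some $\mathbf\Xi\in\partial\|\widetilde{\mathbf\Sigma}^{(t)}\|_{1,\rm off}$,

$$\big\|\nabla L_\alpha(\widetilde{\mathbf\Sigma}^{(t)})-\tau(\widetilde{\mathbf\Sigma}^{(t)})^{-1}+\mathbf\Lambda^{(t-1)}\circ\mathbf\Xi\big\|_\infty\le\epsilon.\tag{1}$$

Our bounds hold simultaneously for all sequences of $\epsilon$-optimal solutions.

## IV. Theoretical Results

Let $\mathcal S=\{(k,l):\Sigma^*_{kl}\ne0\}$ and $s=|\mathcal S|$. Write $\mathbf G=\nabla L_\alpha(\mathbf\Sigma^*)$ and $\mathbf\Delta^{(t)}=\widetilde{\mathbf\Sigma}^{(t)}-\mathbf\Sigma^*$. The remaining assumptions of [4] are as follows.

**Assumption 3.** *$\mathbf\Sigma^*\succ\mathbf 0$.*

**Assumption 4.** *There are $\gamma,\sigma_x>0$ with $\mathbb E|x_{ij}|^{4(1+\gamma)}\le\sigma_x^{2(1+\gamma)}$ for every $j$.*

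**Definition 5.** For $r>0$, let $\mathcal E(r)$ be the event that

$$\langle\nabla L_\alpha(\mathbf\Sigma^*+\mathbf\Delta)-\mathbf G,\mathbf\Delta\rangle\ge\tfrac12H_r(\mathbf\Delta)\quad\text{for all }\mathbf\Delta\in\mathbb R^{d\times d}.$$

The deterministic part of the proof is the following recursion.

**Proposition 6.** *Under Assumptions 1 and 3, let $\omega,r>0$ and suppose that*

$$\epsilon\le\omega,\quad \tau\|(\mathbf\Sigma^*)^{-1}\|_{\rm F}\le\omega\sqrt s,\quad \min_{(k,l)\in\mathcal S}|\Sigma^*_{kl}|\ge(\phi_0+\phi_1)\lambda,\tag{2}$$

*and $r\ge\sqrt5\max_k\Sigma^*_{kk}$. Set $E_0=\phi_0^2\lambda^2s$ and $E_t=H_r(\mathbf\Delta^{(t)})$ for $t\ge1$. On the event $\mathcal E(r)\cap\{\|\mathbf G\|_\infty+2\omega\le p'(\phi_0)\lambda\}$, for every $t\ge1$,*

$$E_t+4\omega\|\mathbf\Delta^{(t)}\|_1\le\delta^2E_{t-1}+40\|\mathbf G_{\mathcal S}\|_{\rm F}^2+400s\omega^2.\tag{3}$$

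The probabilistic part concerns the mean-zero residuals $\xi_{m,kl}=\Sigma^*_{kl}-y_{mk}y_{ml}/2$.

**Lemma 7.** *Under Assumption 4, there is a constant $K=K(\sigma_x,\gamma)$ bounding every $\mathbb E\xi_{m,kl}^2$ and every $\mathbb E|\xi_{m,kl}|^{2+2\gamma}$. Any such $K$ satisfies $\max_k\Sigma^*_{kk}\le\sqrt K$.*

Fix any such $K$, for instance the one used in [4].

**Proposition 8.** *Under Assumption 4, let $d\ge3$, $n\ge24\log d$ and $\alpha=\sqrt{Kn/\log d}$. Then:*

(a) *$\mathcal E(\alpha/2)$ has probability at least $1-d^2e^{-n/12}$;*

(b) *$\|\mathbf G\|_\infty\le8\sqrt{K\log d/n}$ with probability at least $1-2/d$;*

(c) *$\mathbb E\|\mathbf G_{\mathcal S}\|_{\rm F}^2\lesssim s/n$, provided that $n\gtrsim(\log d)^{1+\frac1{2\gamma}}$.*

Together, the two propositions give the main result.

**Theorem 9.** *Let Assumptions 1, 3 and 4 hold, and let $n\gtrsim(\log d)^{1+\frac1{2\gamma}}$. Take $\alpha=\sqrt{Kn/\log d}$ and $\lambda\asymp\sqrt{\log d/n}$ with $p'(\phi_0)\lambda\ge10\sqrt{K\log d/n}$. Suppose that (2) holds with $\omega=\sqrt{K/n}$. Then for any $\beta>0$, with probability at least $1-2/d-d^2e^{-n/12}-1/\beta$, every $T\ge\frac{\log\log d}{2\log(1/\delta)}$ satisfies*

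$$\|\mathbf\Delta^{(T)}\|_1\lesssim\beta\frac s{\sqrt n},\qquad\|\mathbf\Delta^{(T)}\|_{\rm F}\lesssim\beta\sqrt{\frac sn}\Big(1+\frac{\sqrt{s\log d}}n\Big).\tag{4}$$

*In particular, $\|\mathbf\Delta^{(T)}\|_{\rm F}\lesssim\beta\sqrt{s/n}$ if $s\log d\lesssim n^2$.*

*Moreover, on an event of probability at least $1-2/d$, we have $\|\mathbf\Delta^{(T)}\|_1=O_P(s/\sqrt n)$ and, if $s\log d\lesssim n^2$, also $\|\mathbf\Delta^{(T)}\|_{\rm F}=O_P(\sqrt{s/n})$.*

*Remark 10.* These are the hypotheses of [4, Theorem 13], with the constants in $\lambda$ and $T$ made explicit. The proof in [4] requires the stronger bound $p'(\phi_0)\lambda\ge16\sqrt{K\log d/n}+2\epsilon$.

*Remark 11.* The proof of [4, Theorem 13] begins by asserting that $5\lambda\sqrt s\le\alpha/2$, which its localization step needs. For the given $\lambda$ and $\alpha$, this forces $s(\log d)^2\lesssim n^2$. Theorem 9 therefore gives the oracle rates wherever that proof applies, and it gives the $\ell_1$ rate for every $s$.

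The last factor in (4) cannot be deleted, as the next result shows. It plays no part in the proof of Theorem 9.

**Proposition 12.** *For all large $n$, there are uniformly bounded distributions and tuning parameters satisfying the hypotheses of Theorem 9, with $s\asymp n^8$, for which the following holds. With probability tending to one, some sequence of $\epsilon$-optimal solutions has $\|\mathbf\Delta^{(t)}\|_{\rm F}\ge\sqrt s/2$ for every $t\ge1$.*

## V. Conclusions

Both oracle rates follow from the recursion (3) and three applications of one U-statistic bound. The $\ell_1$ rate holds at every sparsity level, whereas the Frobenius rate needs a restriction. We have not determined the weakest such restriction, nor whether one is needed when each stage is solved exactly.

## Appendix A: Proofs of Statistical Theory

We begin with the barrier, the only term that couples different entries. Convexity gives $\langle\mathbf\Sigma^{-1},\mathbf\Sigma-\mathbf\Sigma^*\rangle\le\langle(\mathbf\Sigma^*)^{-1},\mathbf\Sigma-\mathbf\Sigma^*\rangle$, which would suffice in the range treated by [4]. The following truncated form covers all $s$.

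**Lemma 13.** *Under the conditions of Proposition 6, there is a matrix $\mathbf Z$ with $\|\mathbf Z\|_\infty\le r/20$ and $\|\mathbf Z\|_{\rm F}\le\omega\sqrt s$ such that, for all $\mathbf\Sigma\succ\mathbf 0$,*

$$\tau\langle\mathbf\Sigma^{-1},\mathbf\Sigma-\mathbf\Sigma^*\rangle\le\langle\mathbf Z,\mathbf\Sigma-\mathbf\Sigma^*\rangle+10s\omega^2.$$

*Proof:* Take a spectral decomposition $\mathbf\Sigma^*=\sum_j\mu_j\mathbf u_j\mathbf u_j^\top$, and put $\theta=20\tau/r$. The matrix $\mathbf Z=\tau\sum_{\mu_j\ge\theta}\mu_j^{-1}\mathbf u_j\mathbf u_j^\top$ satisfies both norm bounds. With $a_j=\mathbf u_j^\top\mathbf\Sigma\mathbf u_j$, Cauchy–Schwarz gives $\mathbf u_j^\top\mathbf\Sigma^{-1}\mathbf u_j\ge1/a_j$, so

$$\tau\langle\mathbf\Sigma^{-1},\mathbf\Sigma-\mathbf\Sigma^*\rangle\le\tau\sum_j(1-\mu_j/a_j).$$

For $\mu_j\ge\theta$, use $1-\mu_j/a_j\le(a_j-\mu_j)/\mu_j$. These terms contribute at most $\langle\mathbf Z,\mathbf\Sigma-\mathbf\Sigma^*\rangle$. For $\mu_j<\theta$, use $1-\mu_j/a_j\le1\le\theta/\mu_j$. By Chebyshev's sum inequality for the oppositely ordered sequences $\mu_j$ and $\mu_j^{-2}$, these terms contribute at most

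$$\tau\theta\sum_j\mu_j^{-1}\le\frac{20}r\cdot\frac{\operatorname{tr}\mathbf\Sigma^*}d\cdot\tau^2\sum_j\mu_j^{-2}\le10s\omega^2.\qquad\blacksquare$$

### A. Proof of Proposition 6

*Proof:* The diagonal lies in $\mathcal S$, so $2\phi_0\lambda\le\Sigma^*_{11}\le r/\sqrt5$. Hence $\phi_0\lambda\le r$ and $\lambda\le r/10$. Put $\mathcal W_0=\mathcal S$ and $\mathcal W_t=\{(k,l):|\Delta^{(t)}_{kl}|>\phi_0\lambda\}$ for $t\ge1$. For every $t\ge0$, the definition of $E_t$ gives

$$\phi_0^2\lambda^2|\mathcal W_t|\le E_t.\tag{5}$$

Outside $\mathcal W_t$, the weight $\Lambda^{(t)}_{kl}$ is zero on $\mathcal S$ and at least $p'(\phi_0)\lambda$ off $\mathcal S$. For $t\ge1$ this follows from the signal condition in (2) and the monotonicity of $p'$. For $t=0$ it follows from the initialization.

Fix $t\ge1$, and abbreviate $\mathbf\Delta=\mathbf\Delta^{(t)}$, $\mathbf\Lambda=\mathbf\Lambda^{(t-1)}$ and $w_{kl}=1\{(k,l)\in\mathcal W_{t-1}\}$. Take the inner product of the matrix in (1) with $\mathbf\Delta$, apply $\mathcal E(r)$ and Lemma 13, and add $\omega\|\mathbf\Delta\|_1$ to both sides:

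$$\tfrac12E_t+\omega\|\mathbf\Delta\|_1\le\sum_{k,l}\Big\{(|G_{kl}|+2\omega+|Z_{kl}|)|\Delta_{kl}|-\Lambda_{kl}\Xi_{kl}\Delta_{kl}\Big\}+10s\omega^2.\tag{6}$$

On $\mathcal S$, we have $|\Lambda_{kl}\Xi_{kl}|\le\lambda w_{kl}$. Off $\mathcal S$, we have $\Xi_{kl}\Delta_{kl}=|\Delta_{kl}|$ and $|G_{kl}|+2\omega-\Lambda_{kl}\le\lambda w_{kl}$. So each summand is at most $(V_{kl}+\lambda w_{kl})|\Delta_{kl}|$, where

$$V_{kl}=(|G_{kl}|+2\omega)1\{(k,l)\in\mathcal S\}+|Z_{kl}|.$$

For $a\ge0$ and $0\le c\le r/4$,

$$ca\le\tfrac14a\min\{a,r\}+c^2.$$

This is $(a/2-c)^2\ge0$ if $a\le r$, and it follows from $c\le r/4$ otherwise. Apply it with $a=|\Delta_{kl}|$ and $c=V_{kl}+\lambda w_{kl}\le2\lambda+r/20\le r/4$. Since $c^2\le5V_{kl}^2+\frac54\lambda^2w_{kl}$, inequality (6) becomes

$$\tfrac14E_t+\omega\|\mathbf\Delta\|_1\le\tfrac54\lambda^2|\mathcal W_{t-1}|+5\|\mathbf V\|_{\rm F}^2+10s\omega^2.$$

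Finally, $\|\mathbf V\|_{\rm F}^2\le(\|\mathbf G_{\mathcal S}\|_{\rm F}+3\omega\sqrt s)^2\le2\|\mathbf G_{\mathcal S}\|_{\rm F}^2+18s\omega^2$. Multiplying by 4 and using (5) gives (3). ∎

### B. Proof of Lemma 7

*Proof:* Each $y_{mk}$ has $L^{4+4\gamma}$ norm at most $2\sqrt{\sigma_x}$. By Cauchy–Schwarz and centering, $\xi_{m,kl}$ has $L^{2+2\gamma}$ norm, and hence $L^2$ norm, at most $4\sigma_x$. This gives $K$. Expanding $\mathbb Ey_{mk}^4$ gives

$$K\ge\mathbb E\xi_{m,kk}^2=\tfrac12\big\{\mathbb E(x_{1k}-\mathbb Ex_{1k})^4+(\Sigma^*_{kk})^2\big\}\ge(\Sigma^*_{kk})^2.\qquad\blacksquare$$

### C. Proof of Proposition 8

*Proof:* Fix $(k,l)$, write $\xi_m=\xi_{m,kl}$ and $\xi=\xi_1$, and let $q=\lfloor n/2\rfloor\ge3n/7$. For a function $h$, put $\bar h=N^{-1}\sum_mh(\xi_m)$. Each ordering of the sample yields $q$ disjoint consecutive pairs, and thus a mean of $q$ independent copies of $h(\xi)$. The average of these means over all orderings is $\bar h$, as observed in [12]. Jensen's inequality therefore gives $\operatorname{Var}\bar h\le\mathbb Eh(\xi)^2/q$ and $\mathbb Ee^{q\bar h}\le(\mathbb Ee^{h(\xi)})^q$. By Markov's inequality and $\log u\le u-1$,

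$$\Pr(\bar h\ge v)\le\exp\big\{-q\big(v+1-\mathbb Ee^{h(\xi)}\big)\big\}.\tag{7}$$

(a) Take $h(u)=1\{|u|>\alpha/2\}$. Then $\mathbb Eh(\xi)\le4K/\alpha^2\le1/6$, so $\mathbb Ee^{h(\xi)}\le1.3$. By (7), $\Pr(\bar h\ge1/2)\le e^{-q/5}\le e^{-n/12}$. Thus, with the stated probability, at least half of the residuals of every entry satisfy $|\xi_m|\le\alpha/2$. For these residuals and all $u\in\mathbb R$,

$$\{\rho_\alpha'(\xi_m+u)-\rho_\alpha'(\xi_m)\}u\ge|u|\min\{|u|,\alpha/2\},$$

because $\rho_\alpha'$ is non-decreasing and is the identity on $[-\alpha,\alpha]$. For the other residuals the left side is non-negative. Averaging over $m$ and summing over entries gives $\mathcal E(\alpha/2)$.

(b) Take $h(u)=\rho_1'(\pm u/\alpha)$, so that $\bar h=\pm G_{kl}/\alpha$. The elementary inequality $e^{\rho_1'(u)}\le1+u+u^2$ gives $\mathbb Ee^{h(\xi)}\le1+K/\alpha^2=1+(\log d)/n$. At $v=8(\log d)/n$, the bound (7) is at most $e^{-7q(\log d)/n}\le d^{-3}$. A union bound over the two signs and the $d^2$ entries proves (b).

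(c) Take $h=\rho_\alpha'$, so that $\bar h=G_{kl}$. Since $\mathbb E\xi=0$, we have $|\mathbb EG_{kl}|\le\mathbb E[|\xi|1\{|\xi|>\alpha\}]\le K/\alpha^{1+2\gamma}$. With the variance bound above,

$$\mathbb EG_{kl}^2\le\frac Kq+K^{1-2\gamma}\Big(\frac{\log d}n\Big)^{1+2\gamma}\lesssim\frac1n.$$

Summing over $\mathcal S$ proves (c). ∎

### D. Proof of Theorem 9

*Proof:* We may assume $d\ge3$, $n>24\log d$ and $\beta>1$, since the probability bound is otherwise vacuous. By Lemma 7, $r=\alpha/2$ satisfies $r\ge\sqrt{6K}\ge\sqrt5\max_k\Sigma^*_{kk}$.

By Proposition 8 and Markov's inequality, with the stated probability the events in (a) and (b) hold and $\|\mathbf G_{\mathcal S}\|_{\rm F}^2\lesssim\beta s/n$. In that case $\|\mathbf G\|_\infty+2\omega\le10\sqrt{K\log d/n}\le p'(\phi_0)\lambda$, so Proposition 6 applies. Iterating (3) and using $\delta^{2T}\le1/\log d$,

$$E_T+4\omega\|\mathbf\Delta^{(T)}\|_1\le\delta^{2T}\phi_0^2\lambda^2s+\frac{40\|\mathbf G_{\mathcal S}\|_{\rm F}^2+400s\omega^2}{1-\delta^2}\lesssim\frac{\beta s}n.$$

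This gives the $\ell_1$ bound. The entries of $\mathbf\Delta^{(T)}$ of size at most $r$ have $\ell_2$ norm at most $\sqrt{E_T}$, and the others have $\ell_1$ norm at most $E_T/r$. Hence $\|\mathbf\Delta^{(T)}\|_{\rm F}\le\sqrt{E_T}+E_T/r$, which gives the Frobenius bound.

For the $O_P$ statements, restrict to the event in (b). The probability that this event holds and (4) fails is at most $d^2e^{-n/12}+1/\beta$. Since $\log d=o(n)$, this tends to zero as $n\to\infty$ and then $\beta\to\infty$. ∎

### E. Proof of Proposition 12

*Proof:* Choose a prime $b\in[n^2,2n^2]$ and let $d=b^2$. Let $\mathbf x_i=\zeta_i\mathbf 1+\mathbf z_i/n$, where all $\zeta_i$ and $z_{ik}$ are independent uniform signs. Then $|x_{ik}|\le2$, $\mathbf\Sigma^*=\mathbf 1\mathbf 1^\top+n^{-2}\mathbf I$, $s=d^2$ and $\|(\mathbf\Sigma^*)^{-1}\|_{\rm F}\le n^2b\le\sqrt s$. Take $\tau=1/n$, $\epsilon=\sqrt{K/n}$, and $\alpha,\lambda$ as in Theorem 9. We have $\lambda\to0$, $\alpha\to\infty$ and $\alpha=o(\sqrt n)$, and all hypotheses hold for large $n$.

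We use the quadratic-phase construction familiar from mutually unbiased bases [14]. Index the coordinates by $\mathbb Z_b^2$ and set

$$P_{kl}=\frac2d\sum_{u=1}^{b-1}\cos\frac{2\pi\{(k_1-l_1)u+(k_2-l_2)u^2\}}b.$$

This is the orthogonal projection onto the span of the $2(b-1)$ distinct characters with frequencies $\pm(u,u^2)$, $u\ne0$. Thus $\mathbf P\mathbf 1=\mathbf 0$ and $P_{kk}=2(b-1)/d\in[1/b,2/b]$. The Gauss sum $\sum_{u\in\mathbb Z_b}e^{2\pi\mathrm i(a_1u+a_2u^2)/b}$ has modulus $\sqrt b$ or $0$ when $(a_1,a_2)\neq(0,0)$. Hence $b|P_{kl}|\le4/\sqrt b\le4/n$ for $k\ne l$.

Put $\nu=\alpha/P_{kk}\in[\alpha,\alpha b]$. For $0<a\le2$, define

$$\mathbf\Sigma_a=a\mathbf 1\mathbf 1^\top+b(\mathbf I-\mathbf P)+(\tau/\nu)\mathbf P\succ\mathbf 0.$$

Its diagonal entries are $b+O(1)$ and its other entries are $a+O(1/n)$. It acts as $\tau/\nu$ on the range of $\mathbf P$ and has eigenvalues at least $b$ on the orthogonal complement, so $\|\tau\mathbf\Sigma_a^{-1}-\nu\mathbf P\|_\infty\le\tau/b$. Since $\nu|P_{kl}|\le4\alpha/n$ for $k\ne l$, it follows that

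$$\|\tau\mathbf\Sigma_a^{-1}-\alpha\mathbf I\|_\infty=o(\epsilon).$$

Let $v=N^{-1}\sum_{i<j}(\zeta_i-\zeta_j)^2/2$ be the sample variance of the $\zeta_i$. It lies in $[1/2,2]$ with probability tending to one, and we work on this event. At $\mathbf\Sigma_a$, for large $n$, all diagonal residuals exceed $\alpha$ and all other residuals lie in $[-\alpha,\alpha]$. So $\nabla L_\alpha(\mathbf\Sigma_a)$ equals $\alpha$ on the diagonal and $a-v+O(1/n)$ off it. Uniformly in $a$ and $(k,l)$,

$$[\nabla L_\alpha(\mathbf\Sigma_a)-\tau\mathbf\Sigma_a^{-1}]_{kl}=(a-v)1\{k\ne l\}+o(\epsilon).$$

For large $n$, all entries of $\mathbf\Sigma_{v-\lambda}$ and $\mathbf\Sigma_v$ exceed $\phi_1\lambda$. Therefore $\mathbf\Sigma_{v-\lambda}$ is $\epsilon$-optimal at stage 1, where the off-diagonal weights equal $\lambda$. The matrix $\mathbf\Sigma_v$ is then $\epsilon$-optimal at every later stage, where the weights vanish. In both cases the diagonal alone gives a Frobenius error of at least $\sqrt d\,(b-O(1))\ge d/2=\sqrt s/2$. ∎

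## References

[1] A. J. Rothman, "Positive definite estimators of large covariance matrices," *Biometrika*, vol. 99, no. 3, pp. 733–740, 2012.

[2] L. Xue, S. Ma, and H. Zou, "Positive-definite $\ell_1$-penalized estimation of large covariance matrices," *J. Am. Stat. Assoc.*, vol. 107, no. 500, pp. 1480–1491, 2012.

[3] Q. Wei and Z. Zhao, "Large covariance matrix estimation with oracle statistical rate," in *Proc. IEEE Int. Conf. Acoust. Speech Signal Process.*, 2023.

[4] J. Yu, "Robust large covariance matrix estimation under Huber loss," manuscript.

[5] Y. Ke, S. Minsker, Z. Ren, Q. Sun, and W.-X. Zhou, "User-friendly covariance estimation for heavy-tailed distributions," *Statist. Sci.*, vol. 34, no. 3, pp. 454–471, 2019.

[6] T. Zhang, "Analysis of multi-stage convex relaxation for sparse regularization," *J. Mach. Learn. Res.*, vol. 11, pp. 1081–1107, 2010.

[7] J. Fan, H. Liu, Q. Sun, and T. Zhang, "I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error," *Ann. Statist.*, vol. 46, no. 2, pp. 814–841, 2018.

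[8] Q. Sun, K. M. Tan, H. Liu, and T. Zhang, "Graphical nonconvex optimization for optimal estimation in Gaussian graphical models," arXiv:1706.01158, 2017.

[9] X. Pan, Q. Sun, and W.-X. Zhou, "Iteratively reweighted $\ell_1$-penalized robust regression," *Electron. J. Stat.*, vol. 15, no. 1, pp. 3287–3348, 2021.

[10] W. Wang *et al.*, "Nonconvex singular-value shrinkage for low-rank image denoising: Global linear convergence and oracle error bounds," arXiv:2612.06100, 2026.

[11] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, pp. 559–616, 2015.

[12] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Am. Stat. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.

[13] O. Catoni, "Challenging the empirical mean and empirical variance: A deviation study," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 48, no. 4, pp. 1148–1185, 2012.

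[14] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Phys.*, vol. 191, no. 2, pp. 363–381, 1989.
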